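# One probe suffices: randomized GCV without second-order loss for kernel smoothers and Matérn splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized generalized cross-validation (GCV) estimates the trace of a smoother by applying it to $n_{\rm R}$ simulated vectors, or probes. For one-dimensional kernel regression and probes with iid components, Girard (1998) proved that this multiplies the limit law of the excess squared error by $1+C/n_{\rm R}$, where $0<C<1$. We show that this loss can be avoided with $n_{\rm R}=1$. In the same setting, and with only four error moments, one probe made of random signs in a local Fourier basis gives the factor $1$. For a $C^3$ kernel, one Rudin–Shapiro sequence does the same, and returns the trace to within $O(\log^2n)$ over the whole bandwidth range. If the regression function has Hölder smoothness above $9/4$, one probe built from residuals gives the factor $1-C$, and so improves on exact GCV. A variant handles an unknown Lipschitz variance function. We also obtain the factors $1+C/n_{\rm R}$, $1$ and (under extra smoothness) $1-C$ for Matérn splines in any dimension, when the design is random with a continuous positive density and the squared bias behaves like a power of the smoothing parameter. The first of these confirms, for such splines, a conjecture of Girard.

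*Key words and phrases.* Bandwidth selection, generalized cross-validation, randomized trace, variance reduction, Rudin–Shapiro sequence, kernel ridge regression.

## 1. Introduction

Suppose that a curve $m$ is observed through

$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with iid centered errors of variance $\sigma^2$. Take for the moment $x_i=F^{-1}((i-\frac12)/n)$, where $F$ has a known density $f$ on $[0,1]$, and estimate $m$ by

$$\hat m_h(x)=\frac1{nhf(x)}\sum_jK\Big(\frac{x-x_j}h\Big)y_j.\tag{1.2}$$

Write $A_h\mathbf y$ for the vector of fitted values. Given a weight function $u$, put $U=\operatorname{diag}(u(x_i))$ and $\langle\mathbf a,\mathbf b\rangle_u=\mathbf a^TU\mathbf b$. The loss is $\Delta(h)=n^{-1}\|A_h\mathbf y-\mathbf m\|_u^2$, and $\hat h_0$ is its minimizer. A selector $\tilde h$ is judged by its excess error $\Delta(\tilde h)-\Delta(\hat h_0)$.

Let $S(h)=\|(I-A_h)\mathbf y\|_u^2$ and $\tau(h)=\operatorname{tr}UA_h$. An *exact selector* $\hat h$ minimizes one of

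$$S(h)+2\sigma^2\tau(h),\qquad S(h)\,\Xi\big(\tau(h)/\operatorname{tr}U\big),\tag{1.3}$$

where $\Xi(0)=1$, $\Xi'(0)=2$ and $\Xi''$ is bounded near $0$. The first criterion is the $C_L$ of Mallows (1973). The second, with $\Xi(x)=(1-x)^{-2}$, is GCV [Craven and Wahba (1979)]. For many smoothers the trace costs far more than a fit. Girard (1989) and Hutchinson (1990) therefore replaced $\tau(h)$ by

$$\langle\mathbf w,A_h\mathbf w\rangle_u,\tag{1.4}$$

or by an average of $n_{\rm R}$ independent such terms, where the probe $\mathbf w$ has iid standardized components. Each probe costs one more fit at each $h$. We write $\hat h_{\rm R}$ for the resulting selector, whatever the probe.

Randomization preserves first-order optimality [Girard (1991)]. Its second-order price was found by Girard (1998), who built on Rice (1984) and Härdle, Hall and Marron (1988). With constants recalled in Section 2, his Theorems 2.1 and 3.1 state that

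$$C_3n^{3/10}(\tilde h-\hat h_0)\to\mathcal N(0,B^2+\theta V_2),\qquad n[\Delta(\tilde h)-\Delta(\hat h_0)]\to\frac{B^2+\theta V_2}{2C_3}\chi^2_1\tag{1.5}$$

in distribution, where $\theta=1$ for $\tilde h=\hat h$ and $\theta=1+1/n_{\rm R}$ for $\tilde h=\hat h_{\rm R}$. Relative to exact GCV, the excess error is thus multiplied by $1+(\theta-1)C$, where $C=V_2/(B^2+V_2)$. In his Remarks 3.2–3.4, Girard conjectured a law of the same form for splines and random designs, asked for a fast criterion under unequal variances, and raised the question of variance reduction.

Girard (2010) later used the randomization error to assess the accuracy of cross-validation, with proofs for one-dimensional kernel regression and outlined extensions to multidimensional kernels and equispaced splines. Variance reduction for traces has been pursued through structured sets of probes [Bekas, Kokiopoulou and Saad (2007), Stein, Chen and Anitescu (2013)] and through low-rank approximation [Meyer, Musco, Musco and Woodruff (2021), Epperly, Tropp and Webber (2024)]. These methods gain by combining several matrix–vector products. The one-probe estimator of Cortinovis and Toni (2026) likewise spends many products on a preconditioner. We know of no earlier result in which a fixed number of probes gives $\theta\le1$.

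Here we keep the criteria (1.3)–(1.4), take $n_{\rm R}=1$, and change only the probe. Under assumptions weaker than Girard's, a probe whose law depends on $n$ alone gives $\theta=1$. When $m$ has Hölder smoothness above $9/4$, a probe containing residuals gives $\theta=0$ (Theorem 3.1). For $C^3$ kernels, a probe with pairwise independent signs reduces the relative distance between $\hat h_{\rm R}$ and $\hat h$ from order $n^{-1/10}$ to $O_P(n^{-1/5}\log^2n)$ (Theorem 3.2). Theorem 3.3 treats an unknown Lipschitz variance function.

That a selector can improve on cross-validation is known from Hall and Johnstone (1992), who derived information bounds and attained them by estimating a quadratic functional of the curve. What is new in the case $\theta=0$ is that the improvement comes from the ordinary randomized criterion, with no use of the form of the smoother.

The trace of (1.2) is explicit, so that this estimate serves only as a model. Section 4 treats Matérn splines on a random design in $[0,1]^d$, where the trace is expensive. Under a power-law condition on the bias, we prove Girard's conjectured law there and again remove the loss with one probe. Proofs are in the Appendix.

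## 2. Assumptions and a general expansion

For the estimate (1.2) we assume the following.

1. $\varepsilon_i=\sigma(x_i)e_i$, where the $e_i$ are iid with mean $0$, variance $1$ and a finite fourth moment, and $\sigma(\cdot)$ is positive and Lipschitz. In every theorem except Theorem 3.3, $\sigma$ is constant.
2. $K$ is symmetric, compactly supported and $C^2$, with $\int K=1$ and $\int z^2K>0$.
3. $m$ and $f$ are in $C^2[0,1]$, and the constant $C_2$ below is positive.
4. $u\ge0$ is $C^1$, and its support is a compact subset of $(0,1)$ on which $f>0$.

Girard (1998) requires in addition all moments and a Hölder continuous $K''$. Minimizations are over $[n^{-1+\epsilon},n^{-\epsilon}]$, with $0<\epsilon<1/5$ fixed. Let $L(z)=-zK'(z)$ and

$$C_1=\int K^2\int\sigma^2u,\qquad C_2=\Big(\int z^2K\Big)^2\int\frac{((mf)'')^2u}f,\qquad C_0=\Big(\frac{C_1}{C_2}\Big)^{1/5},\qquad C_3=\frac{5C_1}{C_0^3},$$

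$$B^2=4C_0^2\Big(\int z^2K\Big)^2\int\frac{\sigma^2((mf)'')^2u^2}f,\qquad V_2=\frac8{C_0^3}\int(K-L)^2\int\sigma^4u^2.$$

For constant $\sigma$ these are the constants of (1.5).

To treat kernels and splines together, we put the linearization of Härdle, Hall and Marron (1988) and Girard (1998) in a general form. Throughout, $c$ is a generic constant, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathbf y=\mathbf m+\Sigma^{1/2}\mathbf e$, with $\mathbf e$ as in assumption 1 and $\Sigma$ diagonal, its diagonal entries lying in $[1/c,c]$. Let $U\ge0$ be diagonal and bounded, with $\operatorname{tr}U\ge n/c$. Consider nonrandom matrices $A_t$ that are $C^2$ in $t$ on a compact interval $T_n$. In the applications, $t$ is the logarithm of the smoothing parameter, centered at its asymptotic optimum. Primes denote derivatives in $t$. Put

$$\mathbf b_t=A_t\mathbf m-\mathbf m,\qquad R(t)=nE\Delta(t),\qquad N=R(0),\qquad\kappa(t)=\operatorname{tr}\Sigma UA_t.$$

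Let $\mathbf q=\Sigma^{1/2}U\mathbf b_0'$, and let $Q$ be the symmetric part of $\Sigma^{1/2}UA_0'\Sigma^{1/2}$. We use four conditions.

**(i)** $T_n$ contains $[-1,1]$ and has length $O(\log n)$. Also $N/\log^2n\to\infty$, $N=O(n^{1/2})$ and $\sup R=o(n)$.

**(ii)** On $T_n$, for $j=0,1,2$,
$$\|A_t^{(j)}\|\le c,\qquad\|A_t^{(j)}\|_F^2+\sum_i\big|[A_t^{(j)}]_{ii}\big|+\|\mathbf b_t'\|_u^2\le cR(t).$$
On $[-1,1]$, $\|\mathbf b'_{t_1}-\mathbf b'_{t_2}\|_u^2\le cN|t_1-t_2|$.

**(iii)** For each $a\in(0,1)$, $\liminf_n\inf_{|t|\ge a}R(t)/N>1$. There is $\gamma>0$ such that, whenever $a_n\to0$,
$$R'(t_1)-R'(t_2)=(\gamma+o(1))N(t_1-t_2)+O(1)\quad\text{uniformly for }|t_1|,|t_2|\le a_n.$$

**(iv)** $4\|\mathbf q\|^2/N\to\beta_1$, $\;8\|Q\|_F^2/N\to\beta_2$ and $\max_iq_i^2+\sum_iQ_{ii}^2=o(N)$.

Call a $C^1$ process $Z$ *regular* if

$$\sup_{T_n}\frac{|Z|}R=o_P(1),\qquad Z'(0)=O_P(N^{1/2}),\qquad\sup_{|t|\le a_n}|Z'(t)-Z'(0)|=o_P(N^{1/2})$$

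for every $a_n\to0$. Call it *negligible* if moreover $Z'(0)=o_P(N^{1/2})$. Both classes are stable under sums and under multiplication by $O_P(1)$ variables.

**PROPOSITION 2.1.** *Assume* (i)–(iv), *and let $\eta$ be a regular process, possibly dependent on the data. Let $\hat t_0$ minimize $\Delta$. Let $\tilde t$ minimize $S+2(\kappa+\eta)$ or, when $\Sigma=\sigma^2I$, the criterion $S\,\Xi((\kappa+\eta)/(\sigma^2\operatorname{tr}U))$. Then*

$$\gamma N^{1/2}(\tilde t-\hat t_0)=X_1+X_2-2N^{-1/2}\eta'(0)+o_P(1),\tag{2.1}$$

$$n[\Delta(\tilde t)-\Delta(\hat t_0)]=\tfrac12\gamma N(\tilde t-\hat t_0)^2+o_P(1).\tag{2.2}$$

*Here $X_1=2N^{-1/2}\mathbf q^T\mathbf e$ and $X_2=2N^{-1/2}(\mathbf e^TQ\mathbf e-\operatorname{tr}Q)$ converge jointly to independent centered normal variables with variances $\beta_1$ and $\beta_2$.*

The exact criteria correspond to $\eta=0$. A probe $\mathbf w$ corresponds to

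$$\eta(t)=\sigma^2\big(\langle\mathbf w,A_t\mathbf w\rangle_u-\operatorname{tr}UA_t\big).\tag{2.3}$$

## 3. Randomized criteria with one probe

An iid probe adds to (2.1) an independent term with the same limit law as $X_2$. We can do better either by making that term vanish or by making it cancel $X_2$. Let $\boldsymbol\xi$ be a vector of independent symmetric signs, independent of the data.

*The Hartley probe.* Split $\{1,\dots,n\}$ into $k=\lceil n^{1/10}\rceil$ blocks of consecutive indices, with lengths differing by at most one. On a block of length $\ell$, take the orthonormal vectors

$$\big(\ell^{-1/2}\operatorname{cas}(2\pi j\nu/\ell)\big)_{0\le\nu<\ell},\qquad0\le j<\ell,$$

where $\operatorname{cas}=\cos+\sin$. Together these form the columns of an orthogonal matrix $O$. The probe is $\mathbf w=O\boldsymbol\xi$, and it is generated in $O(n\log n)$ operations.

*The residual probe.* For an orthogonal projection $P$, put

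$$\mathbf w=\hat\sigma^{-1}(I-P)\mathbf y+P\boldsymbol\xi,\qquad\hat\sigma^2=n^{-1}\|(I-P)\mathbf y\|^2.\tag{3.1}$$

In this section, $P\mathbf y$ is the least squares fit by functions that are quadratic on each of $\lceil n^{1/5}/\log n\rceil$ equal subintervals of $[0,1]$.

**THEOREM 3.1.** *Assume* 1–4 *with constant $\sigma$. Let $\hat h_{\rm R}$ minimize either criterion* (1.3), *with $\tau(h)$ replaced by the single term* (1.4).

(a) *For the Hartley probe,* (1.5) *holds with $\theta=1$. Moreover, for every exact selector $\hat h$,*
$$n^{3/10}(\hat h_{\rm R}-\hat h)=o_P(1),\qquad n[\Delta(\hat h_{\rm R})-\Delta(\hat h)]=o_P(1).\tag{3.2}$$

(b) *If $m$ is in the Hölder class $C^r[0,1]$ for some $r>9/4$, then for the residual probe* (1.5) *holds with $\theta=0$.*

Girard's factor $1+C/n_{\rm R}$ is thus replaced by $1$ in (a) and by $1-C$ in (b).

With one more derivative of $K$, a different probe gives a polynomial rate in (3.2). Write $i=\sum_\nu i_\nu2^\nu$ in binary, choose bits $a_\nu\in\{0,1\}$, and put

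$$w_i=(-1)^{\sum_\nu(i_\nu i_{\nu+1}+a_\nu i_\nu)}.\tag{3.3}$$

When all $a_\nu=0$ this is the Rudin–Shapiro sequence [Rudin (1959)]. In general it is a complementary sequence of Golay (1961), in the form given by Davis and Jedwab (1999). If the bits are independent and fair, then $w_1,\dots,w_n$ are pairwise independent symmetric signs, so that (1.4) is unbiased for every smoother.

**THEOREM 3.2.** *Assume* 1–4 *with constant $\sigma$, and $K\in C^3$. There is $c$ such that, for all large $n$ and every choice of the bits, the probe* (3.3) *satisfies*

$$\sup_{n^{-1+\epsilon}\le h\le n^{-\epsilon}}\big|\langle\mathbf w,A_h\mathbf w\rangle_u-\operatorname{tr}UA_h\big|\le c\log^2n.\tag{3.4}$$

*The corresponding selector satisfies* (1.5) *with $\theta=1$, and*

$$\hat h_{\rm R}/\hat h-1=O_P(n^{-1/5}\log^2n),\qquad n[\Delta(\hat h_{\rm R})-\Delta(\hat h)]=O_P(n^{-1/10}\log^2n).\tag{3.5}$$

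By contrast, for a fixed number of iid probes, (2.1) gives $n^{1/10}(\hat h_{\rm R}/\hat h-1)$ a nondegenerate normal limit.

For unequal variances we rescale the Hartley probe $\mathbf w$. On each of its blocks $I$, let $\hat\sigma_I^2$ be the mean of $(y_{i+1}-y_i)^2/2$ over consecutive pairs, as in Rice (1984). Put $z_i=\hat\sigma_Iw_i$ for $i\in I$.

**THEOREM 3.3.** *Assume* 1–4, *with $\sigma(\cdot)$ unknown, and let $\hat h_{\rm R}$ minimize $S(h)+2\langle\mathbf z,A_h\mathbf z\rangle_u$. Then* (1.5) *holds with $\theta=1$. Also* (3.2) *holds, with $\hat h$ the minimizer of $S(h)+2\operatorname{tr}\Sigma UA_h$, which uses the exact trace and the true variances $\Sigma=\operatorname{diag}(\sigma^2(x_i))$.*

REMARK 3.1. If $\eta$ is regular and independent of the data, every limit law of (2.1) is the convolution of $\mathcal N(0,\beta_1+\beta_2)$ with another law. So $\theta=1$ is the best possible value for such trace estimates, however many probes they use.

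REMARK 3.2. The Hartley probe is also unbiased for every smoother. By (A.5) below, the variance of (1.4) is never larger for it than for a standard Gaussian probe. Its advantage comes from the near diagonalization of locally stationary operators by local Fourier bases, a principle used for covariance estimation by Mallat, Papanicolaou and Zhang (1998).

REMARK 3.3. Theorem 3.1(b) uses smoothness that a higher-order estimate could exploit directly. Loader (1999) raised this objection against plug-in selectors, and it applies here too. Part (a) needs no extra smoothness.

## 4. Splines on scattered designs

Now let $x_1,x_2,\dots$ be iid with an unknown continuous positive density $f$ on $[0,1]^d$. The errors are independent of the design and satisfy assumption 1 with constant $\sigma$. We take $u\equiv1$, so that the boundary is included in the loss.

Let $\Gamma(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}\hat\Gamma(\omega)\,d\omega$, where $\hat\Gamma$ is even, continuous and positive, and $|\omega|^{2s}\hat\Gamma(\omega)\to1$ at infinity for some $s>d/2$. Up to normalization, this covers all Matérn kernels. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Gamma$ on $[0,1]^d$. The spline minimizing $n^{-1}\sum(y_i-g(x_i))^2+\lambda\|g\|^2_{\mathcal H}$ has the hat matrix

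$$A_\lambda=\Gamma_n(\Gamma_n+\lambda I)^{-1},\qquad\Gamma_n=[n^{-1}\Gamma(x_i-x_j)].$$

Put $\alpha=d/(2s)$. Minimizations are over $n^\epsilon\le\lambda^{-\alpha}\le n^{1-\epsilon}$, with $0<\epsilon<\alpha/(2+\alpha)$ fixed, and $\hat\lambda_0$ minimizes $\Delta$.

Let $\mathcal Tg=\int\Gamma(\cdot-x)g(x)f(x)\,dx$ and $r_\lambda=\lambda(\mathcal T+\lambda)^{-1}m$. We assume that

$$m\in\mathcal H,\qquad\int r_\lambda^2f\sim c_m\lambda^p\quad(\lambda\to0),\qquad\text{for some }c_m>0,\ 1<p\le2.\tag{4.1}$$

For example, (4.1) holds with $p=2$ whenever $0\ne m=\mathcal Tg$ with $g\in L^2$.

The Hartley probe is adapted as follows. Cut $[0,1]^d$ into $k^d$ equal cubes, called blocks, and each block into $\ell^d$ equal cubes, called cells, where

$$k=\lceil\log n\rceil,\qquad\ell=\lceil k^{-1}(n/\log^2n)^{1/d}\rceil.$$

Index the cells of a block by their positions $\nu\in\{0,\dots,\ell-1\}^d$, and let $n_\nu$ count the design points in cell $\nu$. For each block and each $j\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d$, take the vector that equals

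$$(\ell^dn_\nu)^{-1/2}\operatorname{cas}(2\pi j\cdot\nu/\ell)$$

at the points of cell $\nu$ and vanishes outside the block. Complete these orthonormal vectors to an orthogonal matrix $O$ by contrasts within cells, and put $\mathbf w=O\boldsymbol\xi$. If a cell is empty, take $O=I$.

For the residual probe, $P$ projects on piecewise polynomials of degree $\lfloor2s+d/4\rfloor$ over a grid of equal cubes, with $\lceil n^{1/(4s+d)}/\log n\rceil$ cubes per side. Neither probe uses $f$, $p$ or $c_m$.

**THEOREM 4.1.** *Under the assumptions of this section, the minimizer $\tilde\lambda$ of either criterion* (1.3), *exact or randomized, satisfies*

$$n[\Delta(\tilde\lambda)-\Delta(\hat\lambda_0)]\to\sigma^2\,\frac{p+1+2\theta(1+\alpha)}{3(p+\alpha)}\,\chi_1^2\tag{4.2}$$

*in distribution, with the following values of $\theta$.*

(a) *$\theta=1+1/n_{\rm R}$ for a fixed number $n_{\rm R}$ of independent probes, independent of the data, whose components are iid from a fixed standardized law with a finite fourth moment.*

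(b) *$\theta=1$ for the exact trace and for one Hartley probe. The losses of these two selectors differ by $o_P(1/n)$.*

(c) *$\theta=0$ for one residual probe, provided that also $m\in C^r([0,1]^d)$ for some $r>2s+d/4$.*

REMARK 4.1. Parts (a) and (b) give the conjectured factor $1+C/n_{\rm R}$, with

$$C=\frac{2(1+\alpha)}{p+3+2\alpha},$$

whatever the design density. For $d=s=p=2$, the mean of the limit (4.2) is $1.2\sigma^2$ for one iid probe, $0.8\sigma^2$ for exact GCV or one Hartley probe, and $0.4\sigma^2$ in case (c). For earlier work on the efficiency of exact criteria for one-dimensional splines, see Kou (2003).

REMARK 4.2. Like (1.5), our results concern limit laws. We do not prove convergence of the expected excess error, and we make no claim about small samples.

## APPENDIX

Write $H_t=UA_t$ and $Z^\circ=Z-EZ$. If $\mathbf z$ has independent standardized components with bounded fourth moments, direct expansion gives

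$$E(\mathbf a^T\mathbf z)^4\le c\|\mathbf a\|^4,\qquad\operatorname{var}(\mathbf z^TH\mathbf z)\le c\|H\|_F^2.\tag{A.1}$$

Conditions (i)–(iv) are assumed up to the end of Lemma 3. By (ii), $|R'|\le cR$. Hence $R$ varies by a bounded factor on unit intervals, and (iii) gives $\inf R\ge N/c$. In particular, a process with $|Z|+|Z'|\le o_P(N^{-1/2})R$ uniformly on $T_n$ is negligible.

**LEMMA 1.** *Suppose that $EZ^2+EZ'^2\le cR$ on $T_n$. Suppose also that on $[-1,1]$ either $Z$ is $C^2$ with $EZ''^2\le cN$, or $E|Z'(t_1)-Z'(t_2)|^4\le cN^2|t_1-t_2|^2$. Then $Z$ is regular.*

PROOF. Cover $T_n$ by $O(\log n)$ unit subintervals. On each of them $\sup Z^2\le2\int(Z^2+Z'^2)$, so that
$$E\sup_{T_n}(Z/R)^2\le cN^{-1}\log n\to0.$$
The bound on $Z'(0)$ is immediate. The increments of $N^{-1/2}Z'$ on $[-1,1]$ have a second or a fourth moment at most $c|t_1-t_2|^2$. Kolmogorov's tightness criterion [Billingsley (1968), Theorem 12.3] gives the required equicontinuity. □

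**LEMMA 2.** *$(X_1,X_2)\to\mathcal N(0,\operatorname{diag}(\beta_1,\beta_2))$.*

PROOF. Multiplying $\mathbf q$ and $Q$ by arbitrary constants, we need only treat $X_1+X_2$. By (iv), the diagonal of $Q$ contributes $o_P(1)$. The rest is the martingale sum $2N^{-1/2}\sum e_iY_i$, where $\mathbf Y=\mathbf q+2Q_-\mathbf e$ and $Q_-$ is the strictly lower triangular part of $Q$. By (A.1),
$$\sum_iE(e_iY_i)^4\le c\sum_i\Big(q_i^2+\sum_jQ_{ij}^2\Big)^2\le c\big(\max_iq_i^2+\|Q\|^2\big)N=o(N^2).$$
The conditional variances of the $e_iY_i$ add up to $\|\mathbf Y\|^2$. This has mean $\|\mathbf q\|^2+2\|Q\|_F^2+o(N)$ and variance at most $c\|Q_-\|^2N$.

Group the entries of $Q_-$ by the highest binary digit in which their indices differ. Each group consists of submatrices of $Q$ with disjoint rows and disjoint columns. This gives the classical bound $\|Q_-\|\le c\|Q\|\log n$. Thus $4\|\mathbf Y\|^2/N\to\beta_1+\beta_2$ in probability, and the martingale central limit theorem applies [Hall and Heyde (1980), Corollary 3.1]. □

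PROOF OF PROPOSITION 2.1. Put $\Lambda=n\Delta$ and $\delta=S+2\kappa-\|\boldsymbol\varepsilon\|_u^2-\Lambda$. Then
$$\Lambda-R=2\langle\mathbf b_t,A_t\boldsymbol\varepsilon\rangle_u+(\|A_t\boldsymbol\varepsilon\|_u^2)^\circ,\qquad\delta=-2\langle\mathbf b_t,\boldsymbol\varepsilon\rangle_u-2(\boldsymbol\varepsilon^TH_t\boldsymbol\varepsilon)^\circ.$$
By (ii) and (A.1), the quadratic terms satisfy the first alternative of Lemma 1. The linear terms have the form $\mathbf a_t^T\mathbf e$, where $\|\mathbf a_t\|^2+\|\mathbf a_t'\|^2\le cR$ and, on $[-1,1]$, $\|\mathbf a'_{t_1}-\mathbf a'_{t_2}\|^2\le cN|t_1-t_2|$. They satisfy the second alternative. So $\Lambda-R$ and $\delta$ are regular, and $\delta'(0)=-N^{1/2}(X_1+X_2)$.

It follows that, uniformly on $T_n$,
$$\Lambda=R+o_P(R),\qquad S+2(\kappa+\eta)=\|\boldsymbol\varepsilon\|_u^2+R+o_P(R).$$
When $\Sigma=\sigma^2I$, put $x=(\kappa+\eta)/(\sigma^2\operatorname{tr}U)$. Uniformly, $x=O_P(R/n)=o_P(1)$ and $S/(\sigma^2\operatorname{tr}U)=1+o_P(1)$. Hence $S\,\Xi(x)=S+2(\kappa+\eta)+o_P(R)$. For both criteria, (iii) now shows that $\tilde t$ and $\hat t_0$ tend to $0$ in probability. They are therefore stationary points with probability tending to one.

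For the second criterion, stationarity reads
$$S'+\frac S{\sigma^2\operatorname{tr}U}\,\frac{\Xi'(x)}{\Xi(x)}\,(\kappa'+\eta')=0.$$
At $\tilde t$, the three factors of the last term are $1+O_P(n^{-1/2})$, $2+O_P(N/n)$ and $O_P(N)$. Since $N=O(n^{1/2})$, both criteria give
$$(S+2\kappa)'(\tilde t)=-2\eta'(\tilde t)+O_P(1).\tag{A.2}$$
By the regularity of $\delta$ and $\eta$,
$$\Lambda'(\tilde t)=N^{1/2}(X_1+X_2)-2\eta'(0)+o_P(N^{1/2}).\tag{A.3}$$
On the other hand, $\Lambda'(\hat t_0)=0$. So (iii) and the regularity of $\Lambda-R$ give, uniformly for $t$ between $\hat t_0$ and $\tilde t$,
$$\Lambda'(t)=(\gamma+o_P(1))N(t-\hat t_0)+o_P(N^{1/2}).\tag{A.4}$$
Comparing (A.3) with (A.4) proves (2.1), and in particular $\tilde t-\hat t_0=O_P(N^{-1/2})$. Integrating (A.4) proves (2.2). □

For an orthogonal matrix $O$, let $\mathcal D$ be the algebra of matrices $D$ such that $O^TDO$ is diagonal. Distances to $\mathcal D$ are taken in the Frobenius norm.

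**LEMMA 3.** *Let $\Sigma=\sigma^2I$, and let $\eta$ be given by* (2.3), *averaged if there are several probes. Then $\eta$ is regular in each of the following cases.*

(a) *For iid probes as in Theorem* 4.1(a), *$2N^{-1/2}\eta'(0)\to\mathcal N(0,\beta_2/n_{\rm R})$.*

(b) *If $\mathbf w=O\boldsymbol\xi$ and $\operatorname{dist}(H_0',\mathcal D)^2=o(N)$, then $\eta$ is negligible.*

(c) *If $\mathbf w$ is given by* (3.1), *where $P$ is nonrandom with rank $J=o(N)$ and $\|(I-P)\mathbf m\|^2=o(N^{1/2})$, then $2N^{-1/2}\eta'(0)=X_2+o_P(1)$.*

*Consequently* (2.1) *tends to $\mathcal N(0,\beta_1+\theta\beta_2)$ and* (2.2) *tends to $(\beta_1+\theta\beta_2)\chi_1^2/(2\gamma)$, with $\theta=1+1/n_{\rm R}$, $1$ and $0$ respectively.*

PROOF. We may replace $H_t$ by its symmetric part, which is no farther from $\mathcal D$. In (a) and (b), regularity follows from (A.1) and Lemma 1. The limit in (a) is Lemma 2 applied to each probe. For (b), Hutchinson's variance formula gives, for symmetric $H$,
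$$\operatorname{var}(\mathbf w^TH\mathbf w)=2\sum_{i\ne j}[O^THO]_{ij}^2=2\operatorname{dist}(H,\mathcal D)^2\le2\|H\|_F^2.\tag{A.5}$$
Hence $E\eta'(0)^2=o(N)$.

For (c), put $\bar P=I-P$, $\mathbf r=\bar P\mathbf m$ and $\rho=\sigma/\hat\sigma$. From
$$n\hat\sigma^2=\|\boldsymbol\varepsilon\|^2-\|P\boldsymbol\varepsilon\|^2+2\mathbf r^T\boldsymbol\varepsilon+\|\mathbf r\|^2$$
we get $\rho=1+O_P(n^{-1/2})$. Now $\mathbf w=\rho\bar P\mathbf e+P\boldsymbol\xi+\mathbf r/\hat\sigma$ and $\operatorname{tr}H=\operatorname{tr}\bar PH\bar P+\operatorname{tr}PHP$. With $H=H_t$, therefore,
$$\begin{aligned}\sigma^{-2}\eta-\rho^2(\mathbf e^TH\mathbf e)^\circ={}&\rho^2\big(\mathbf e^T(\bar PH\bar P-H)\mathbf e\big)^\circ+(\boldsymbol\xi^TPHP\boldsymbol\xi)^\circ+2\rho\,\mathbf e^T\bar PHP\boldsymbol\xi\\&+2\hat\sigma^{-1}\rho\,\mathbf r^TH\bar P\mathbf e+2\hat\sigma^{-1}\mathbf r^THP\boldsymbol\xi\\&+\hat\sigma^{-2}\mathbf r^TH\mathbf r+(\rho^2-1)\operatorname{tr}\bar PH\bar P.\end{aligned}$$
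On the right, the matrices of the first line and their first two derivatives have bounded norm and rank at most $2J$. Thus, apart from $O_P(1)$ factors, each term of the first two lines is a centered process whose derivatives of orders $0,1,2$ have variance $O(J+\|\mathbf r\|^2)=o(N)$. These terms are negligible by Lemma 1.

The third line and its derivative are bounded by $o_P(N^{1/2})+O_P(n^{-1/2})(R+J)=o_P(N^{-1/2})R$, so it is negligible too. Finally, $\sigma^2(\mathbf e^TH\mathbf e)^\circ$ is regular, with derivative $N^{1/2}X_2/2$ at $0$. This proves (c). The last assertion follows from Proposition 2.1. □

**LEMMA 4.** *Under* 1–4, *the estimate* (1.2) *satisfies* (i)–(iv) *with $t=\log(h/h_*)$ and $h_*=C_0n^{-1/5}$. Moreover,*
$$\gamma N\sim C_3C_0^2n^{1/5},\qquad\beta_1/\gamma=B^2/C_3,\qquad\beta_2/\gamma=V_2/C_3.$$
*If $K\in C^3$, then also $\|\mathbf b_t''\|_u^2\le cN$ on $[-1,1]$.*

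PROOF. Rows of $A_t$ with $u(x_i)=0$ play no role, and we set them to zero. The matrix $A_t^{(j)}$ is the smoother (1.2) with kernel $K_j$, where $K_0=K$ and $K_{j+1}=-(zK_j)'$. These kernels are even, $K_1=L-K$, $\int K_j=0$ for $j\ge1$, and $\int z^2K_j=2^j\int z^2K$.

The entries of $A_t^{(j)}$ are $O(1/(nh))$ and vanish unless $|i-i'|\le cnh$, where $i,i'$ are their indices. So its operator norm is bounded, while its squared Frobenius norm and the sum of its absolute diagonal entries are $O(1/h)$.

Let $\phi$ be continuous with compact support and $\psi$ be Lipschitz. Since $f$ is bounded below near the support of $u$, Riemann approximation in the variable $F(x)$ gives
$$\frac1{nh}\sum_j\phi\Big(\frac{x-x_j}h\Big)\psi(x_j)=\int\phi(z)(\psi f)(x-hz)\,dz+o(1),\tag{A.6}$$
uniformly in $h$ and in $x$ in that support. The remainder is $O(1/(nh))$ when $\phi\in C^1$.

Write $\mathbf b_t=\bar{\mathbf b}_t+\mathbf d_t$ on the relevant rows, where
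$$\bar b_t(x)=f(x)^{-1}\int K(z)(mf)(x-hz)\,dz-m(x).$$
Taylor's formula gives, for $j=0,1,2$,
$$\bar b_t^{(j)}(x)=2^{j-1}h^2\Big(\int z^2K\Big)\frac{(mf)''(x)}{f(x)}+o(h^2).$$
By (A.6), the entries of $\mathbf d_t$ and $\mathbf d_t'$ are $O(1/(nh))$. Those of $\mathbf d_t''$ are $o(1)$, and are $O(1/(nh))$ if $K\in C^3$. Applied to the variance term $R_2=\|U^{1/2}A_t\Sigma^{1/2}\|_F^2$ and its derivatives, (A.6) gives $R_2^{(j)}\sim(-1)^jC_1/h$ for $j=0,1,2$. Thus, uniformly,
$$R(t)\sim\frac{C_1}h+\frac{C_2nh^4}4\sim N\,\frac{4e^{-t}+e^{4t}}5,\qquad N\sim\frac{5C_1}{4h_*}.$$
On $[-1,1]$ we also have
$$\|\mathbf d'_{t_1}-\mathbf d'_{t_2}\|_u^2\le cn\min\{(nh_*)^{-1},|t_1-t_2|\}^2\le cN|t_1-t_2|.$$
This proves (i), (ii), the first part of (iii) and the bound on $\mathbf b_t''$.

On $[-1,1]$, the derivative of $\|\bar{\mathbf b}_t\|_u^2+R_2$ differs from $R'$ by $o(1)$, and its second derivative is $N(4e^{-t}+16e^{4t})/5+o(N)$. Hence (iii) holds with $\gamma=4$.

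Finally, let $g=u/f$, extended by zero, which is a $C^1$ function. Within the band,
$$Q_{ij}=(nh_*)^{-1}\sigma^2(x_i)g(x_i)K_1((x_i-x_j)/h_*)+O(1/n).$$
This, (A.6) and the expansion of $\mathbf b_0'$ give
$$8\|Q\|_F^2\sim C_0^2n^{1/5}V_2,\qquad4\|\mathbf q\|^2\sim C_0^2n^{1/5}B^2.$$
Also $\max q_i^2=O(h_*^4)$ and $\sum Q_{ii}^2=O(n^{-1}h_*^{-2})$. So (iv) holds with the stated constants. □

Since $\tilde h-\hat h_0=h_*(\tilde t-\hat t_0)(1+o_P(1))$, Lemma 4 turns the limits of Lemma 3 into (1.5). If $\eta$ is negligible, comparing (2.1)–(2.2) with the case $\eta=0$ also gives (3.2).

PROOF OF THEOREM 3.1. (a) The Hartley vectors diagonalize every symmetric circulant matrix, because its eigenvalues at the frequencies $j$ and $-j$ coincide. So $\mathcal D$ contains all block diagonal matrices with symmetric circulant blocks.

Put $h=h_*$. On a block with $u(x_i)=0$ throughout, the rows of $H_0'$ vanish. In any other block, choose a design point $x$ with $u(x)>0$. All points of that block are within $O(1/k)$ of $x$. For $i,j$ in the block with $|i-j|\le cnh$, we thus have
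$$[H_0']_{ij}=\frac{g(x)}{nh}K_1\Big(\frac{i-j}{nhf(x)}\Big)+O\Big(\frac1{knh}\Big).$$
The main term is a banded symmetric Toeplitz matrix. The squares of all the remainders add up to $O(h^{-1}k^{-2})$.

Now delete the entries joining different blocks, and wrap each Toeplitz block into a circulant, which is possible since $nh=o(n/k)$. This changes $O(k(nh)^2)$ entries, each by $O(1/(nh))$. Hence
$$\operatorname{dist}(H_0',\mathcal D)^2=O(h^{-1}k^{-2}+k)=o(N),\tag{A.7}$$
and Lemma 3(b) applies.

(b) We may take $r<3$. The rank of $P$ is $O(n^{1/5}/\log n)=o(N)$. Taylor's formula on each subinterval gives
$$\|(I-P)\mathbf m\|^2\le cn^{1-2r/5}\log^{2r}n=o(n^{1/10}),$$
because $r>9/4$. Lemma 3(c) applies. □

**LEMMA 5.** *Let $W\le cn$ be a power of $2$, and let the array $(H_{ij})_{i,j\ge0}$ vanish unless $i,j\le n$ and $|i-j|<W$. Suppose that, for every $l\ge1$, the differences $E_{ij}=H_{ij}-H_{i+l,j+l}$ satisfy*
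$$|E_{ij}|\le\frac{cl}{nW},\qquad|E_{i+1,j}-E_{ij}|+|E_{i,j+1}-E_{ij}|\le\frac{c(l+W)}{nW^2}.\tag{A.8}$$
*Then $\sum_{i\ne j}H_{ij}w_iw_j=O(\log^2n)$, uniformly over the sequences* (3.3).

PROOF. We first recall the classical bound
$$\Big|\sum_{i\in I}w_i\Big|\le(2|I|)^{1/2}\quad\text{for every dyadic interval }I.\tag{A.9}$$
On such an interval, $w$ is up to sign an initial segment of a sequence of the form (3.3). For such a sequence, let $s_\nu$ and $\tilde s_\nu$ be the sums over the two halves of $[0,2^\nu)$. Then $s_{\nu+1}=s_\nu+\tilde s_\nu$ and $\tilde s_{\nu+1}=\pm(s_\nu-\tilde s_\nu)$. So $s_\nu^2+\tilde s_\nu^2=2^\nu$, which gives (A.9).

By symmetry it suffices to sum over $i<j$. Fix $\nu$ with $2^\nu\le n$, and put $l=2^{\nu+1}$. The pairs whose highest differing digit is $\nu$ fill the squares
$$\mathcal S_b=[bl,bl+l/2)\times[bl+l/2,bl+l),\qquad b\ge0.$$
For even $b$, adding $l$ to both indices maps $\mathcal S_b$ onto $\mathcal S_{b+1}$ and changes only digit $\nu+1$. Since $i_\nu\ne j_\nu$ and $i_{\nu+2}=j_{\nu+2}$, formula (3.3) gives $w_{i+l}w_{j+l}=-w_iw_j$. The two squares together therefore contribute $\sum_{\mathcal S_b}E_{ij}w_iw_j$.

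Within $\mathcal S_b$, the array $E$ is supported in the dyadic square of side $V=\min(W,l/2)$ nearest the diagonal. Put $\Theta=l/(nW)$. By (A.8), $E=O(\Theta)$, and neighboring entries differ by $O(\Theta/V)$, since $V(l+W)\le2lW$.

Let $E^{[p]}$ be obtained by averaging $E$ over the $4^p$ dyadic subsquares of side $2^{-p}V$, and put $E^{[-1]}=0$. On each of these subsquares, $E^{[p]}-E^{[p-1]}$ is constant and $O(2^{-p}\Theta)$, while $|\sum w_iw_j|\le2^{1-p}V$ by (A.9). Summing over $0\le p\le\log_2V$ gives
$$\sum_{\mathcal S_b}E_{ij}w_iw_j=O(\Theta V\log(2V))=O(ln^{-1}\log n).$$
Only $O(n/l)$ values of $b$ contribute, and there are $O(\log n)$ values of $\nu$. □

PROOF OF THEOREM 3.2. Let $\phi$ be $K$ or $K_1$, so that $\phi\in C^2$. Put $X=F^{-1}$ and
$$\Psi(v,z)=g(X(v))\,\phi\Big(\int_0^zX'(v-h\zeta)\,d\zeta\Big).$$
Near the support of $g\circ X$, the function $X$ is $C^3$ and $X'\ge1/\max f$. For a large fixed $c_0$ and all small $h$, $\Psi$ is therefore well defined there for $|z|\le c_0$, and vanishes for $c_0-1\le|z|\le c_0$. Extend it by zero to $\mathbb R^2$. Then $\partial_v\Psi$ and $\partial_v\partial_z\Psi$ are bounded uniformly in $h$.

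The entries of $H_t$ (for $\phi=K$) and of $H_t'$ (for $\phi=K_1$), extended by zero, are
$$\frac1{nh}\Psi\Big(\frac{i-1/2}n,\frac{i-j}{nh}\Big).$$
Let $W$ be the least power of $2$ above $c_0nh$. The bound on $\partial_v\Psi$ gives the first part of (A.8). A unit step in $j$ changes $E_{ij}$ by $O(l/(nW^2))$, by the bound on $\partial_v\partial_z\Psi$. A simultaneous unit step in $i$ and $j$ changes it by $O(1/(nW))$. These two bounds give the second part of (A.8).

Since $w_i^2=1$, Lemma 5 yields
$$\sup_{T_n}(|\eta|+|\eta'|)\le c\log^2n.$$
This proves (3.4). It also shows that $\eta$ is negligible, whence (1.5) with $\theta=1$.

For (3.5), let $\tilde t$ and $\hat t$ correspond to $\hat h_{\rm R}$ and $\hat h$. By (A.2), $(S+2\kappa)'=R'+Z'$ is $O_P(\log^2n)$ at both points, where $Z=\Lambda-R+\delta$. The last assertion of Lemma 4 gives $E\int_{-1}^1Z''^2\le cN$. Put $\Upsilon=N|\tilde t-\hat t|$. By (iii) and the Cauchy–Schwarz inequality,
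$$(\gamma+o_P(1))\Upsilon\le O_P(\log^2n)+O_P(1)\Upsilon^{1/2}.$$
Hence $\Upsilon=O_P(\log^2n)$, which is the first part of (3.5). The second follows because $\Lambda'=O_P(N^{1/2})$ between $\hat t$ and $\tilde t$, by (A.4). □

PROOF OF THEOREM 3.3. Only blocks meeting a nonzero row or column of some $H_t$ matter. For large $n$ they lie in a region where $f$ is bounded below. Let $\hat\Sigma$ be diagonal, equal to $\hat\sigma_I^2$ on these blocks and to zero elsewhere. We must show that
$$\eta=\big(\mathbf z^TH_t\mathbf z-\operatorname{tr}\hat\Sigma H_t\big)+\operatorname{tr}(\hat\Sigma-\Sigma)H_t$$
is negligible.

Let $\bar\sigma_I^2$ be the mean of $\sigma^2(x_i)$ on $I$. The terms averaged in $\hat\sigma_I^2$ are $1$-dependent with bounded variances, and $E\hat\sigma_I^2=\bar\sigma_I^2+O(k/n)$. So $E(\hat\sigma_I^2-\bar\sigma_I^2)^2=O(k/n)$, and
$$\max_I|\hat\sigma_I^2-\bar\sigma_I^2|=O_P(kn^{-1/2}).$$
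On each block, $\bar\sigma_I^2-\sigma^2(x_i)$ sums to zero, and both $\sigma^2$ and $g$ vary by $O(1/k)$. Therefore
$$\operatorname{tr}(\hat\Sigma-\Sigma)H_t=\frac{K(0)}{nh}\sum_i\big(\hat\Sigma_{ii}-\sigma^2(x_i)\big)g(x_i)=h^{-1}O_P(kn^{-1/2}+k^{-2}).$$
The last factor does not depend on $h$ and is $o_P(N^{-1/2})$. So the second term of $\eta$ is negligible.

For the first term, condition on $\mathbf y$ and restrict to the event $\|\hat\Sigma\|\le c$, whose probability tends to one. The term is then the error of the Hartley probe for the matrix $\hat\Sigma^{1/2}H_t\hat\Sigma^{1/2}$, and it is regular by Lemma 1. Since $\hat\Sigma^{1/2}\in\mathcal D$, (A.7) gives $\operatorname{dist}(\hat\Sigma^{1/2}H_0'\hat\Sigma^{1/2},\mathcal D)^2=o(N)$. By (A.5), this term is negligible too. □

We turn to the setting of Section 4. Let $\varrho=1/(k\ell)$ be the side of a cell, and let $f_I$ be the value of $f$ at the center of block $I$. Since $n\varrho^d\sim\log^2n$, Bernstein's inequality and the uniform continuity of $f$ show that, in probability,
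$$\max_{I,\nu}\Big|\frac{n_\nu}{n\varrho^df_I}-1\Big|\to0.\tag{A.10}$$
The trace asymptotics in the next lemma are a discrete counterpart of the eigenvalue law of Widom (1963).

**LEMMA 6.** *For any sequence of designs satisfying* (A.10), *uniformly over the range of $\lambda$,*
$$\operatorname{tr}A_\lambda=O(\lambda^{-\alpha}),\qquad\operatorname{tr}A_\lambda^2\sim c_f\lambda^{-\alpha},\qquad\operatorname{dist}(A_\lambda^2-A_\lambda,\mathcal D)^2=o(\lambda^{-\alpha}),$$
*where $c_f=(2\pi)^{-d}\int f^\alpha\int(1+|\omega|^{2s})^{-2}d\omega$.*

PROOF. It suffices to consider an arbitrary sequence $\lambda=\lambda_n$ in the range. Put $h=\lambda^{1/(2s)}$. Then $h^{-d}=\lambda^{-\alpha}$, $\varrho/h\to0$ and $hk\to0$.

Let $\varphi(x)=x/(1+x)$. For positive semidefinite $X$ and $Y$ we use the standard inequalities
$$\varphi(X)\le\varphi(X+Y),\qquad\operatorname{tr}\varphi(X+Y)\le\operatorname{tr}\varphi(X)+\operatorname{tr}\varphi(Y),\qquad\|\varphi(X)-\varphi(Y)\|_F\le\|X-Y\|_F.\tag{A.11}$$
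The first two hold because $(I+X+Y)^{-1}$ is at most $(I+X)^{-1}$ and at most $(I+Y)^{-1}$. The third follows from $\varphi(X)-\varphi(Y)=(I+X)^{-1}(X-Y)(I+Y)^{-1}$.

For an even integrable $\chi\ge0$ with inverse Fourier transform $\check\chi$, let $\Omega[\chi]$ have entries $(nh^d)^{-1}\check\chi((x_i-x_{i'})/h)$. It is positive semidefinite, with trace $(2\pi h)^{-d}\int\chi$. We have $A_\lambda=\varphi(\Omega[\chi_h])$, where $\chi_h(\omega)=h^{-2s}\hat\Gamma(\omega/h)$.

*Step 1: truncation.* Fix $a\in(0,1)$. Choose an even, smooth $\chi\ge0$ with compact support in $\{|\omega|>a\}$ such that
$$\sup|\omega|^{2s}\chi(\omega)<1,\qquad\int_{|\omega|>a}(|\omega|^{-2s}-\chi)\le a.$$
Now $|\omega|^{2s}\chi_h\to1$ uniformly on $|\omega|>a$. For large $n$, therefore, $\chi_h=\chi+\chi_1+\chi_2$, where $\chi_1=\chi_h1_{\{|\omega|\le a\}}$, $\chi_2\ge0$ and $\int\chi_2\le2a$.

Let $\Pi$ project on the design values of polynomials of degree less than $J=\lceil6a\sqrt d/h\rceil$. For $|\omega|\le a/h$, Taylor's formula approximates $e^{i\omega\cdot x}$ on the cube by such a polynomial, with error at most $(a\sqrt d/h)^J/J!\le2^{-J}$. With $\mathbf v_\omega=(e^{i\omega\cdot x_j})_j$, we have
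$$\Omega[\chi_1]=\frac1{n\lambda(2\pi)^d}\int_{|\omega|\le a/h}\hat\Gamma(\omega)\mathbf v_\omega\mathbf v_\omega^*\,d\omega.$$
Since $\varphi(x)\le\min(1,x)$, it follows that
$$\operatorname{tr}\varphi(\Omega[\chi_1])\le\operatorname{rank}\Pi+\operatorname{tr}(I-\Pi)\Omega[\chi_1]\le J^d+\Gamma(0)4^{-J}/\lambda.$$
By (A.11), $0\le A_\lambda-\varphi(\Omega[\chi])\le I$. So, for large $n$ and with $c$ independent of $a$,
$$\|A_\lambda-\varphi(\Omega[\chi])\|_F^2\le\operatorname{tr}\big(A_\lambda-\varphi(\Omega[\chi])\big)\le\operatorname{tr}\varphi(\Omega[\chi_1])+\operatorname{tr}\Omega[\chi_2]\le cah^{-d}.\tag{A.12}$$
In particular, $\operatorname{tr}A_\lambda=O(h^{-d})$.

*Step 2: diagonalization.* Let $D\in\mathcal D$ have the eigenvalue $f_I\chi(2\pi khj)$ on the basis vector $(I,j)$, and zero on the contrasts. Its entries between different blocks vanish. Let $z_i$ be the center of the cell containing $x_i$.

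Since $\varrho/h\to0$, the indices $j$ include all integer points at which $\chi(2\pi khj)\ne0$. Use the identity $\operatorname{cas}x\operatorname{cas}y=\cos(x-y)+\sin(x+y)$, the evenness of $\chi$, Poisson summation and (A.10). For $x_i$ and $x_{i'}$ in the same block they give, uniformly,
$$D_{ii'}=\frac{1+o(1)}{nh^d}\sum_{\mu\in\mathbb Z^d}\check\chi\Big(\frac{z_i-z_{i'}+\mu/k}h\Big).\tag{A.13}$$
The function $\check\chi$ and its gradient decrease rapidly, and each cell contains $O(n\varrho^d)$ points. Hence both $D$ and $\Omega[\chi]$ have entries $O(1/(nh^d))$ and absolute row sums $O(1)$.

Consider a row for which $x_i$ is farther than $(h/k)^{1/2}$ from the boundary of its block. The terms $\mu\ne0$ of (A.13), and the entries of $\Omega[\chi]$ outside the block, involve only arguments of modulus at least $(hk)^{-1/2}/2\to\infty$. Their absolute sum is $o(1)$. The terms $\mu=0$ differ from the corresponding entries of $\Omega[\chi]$ by $o(1)$ in absolute sum, because $\varrho/h\to0$. These bounds are uniform, and they cover all but $o(n)$ rows. Bounding a sum of squares by the largest entry times the absolute sum, we obtain
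$$\|\Omega[\chi]-D\|_F^2=O\big((nh^d)^{-1}\big)\,o(n)=o(h^{-d}).$$

*Step 3: conclusion.* By (A.11) and (A.12), the matrix $M=\varphi(D)\in\mathcal D$ satisfies
$$\limsup h^d\|A_\lambda-M\|_F^2\le ca.$$
Both matrices have norm at most one, so $\|(A_\lambda^2-A_\lambda)-(M^2-M)\|_F\le3\|A_\lambda-M\|_F$. Also $h^d\|M\|_F^2$ is a Riemann sum converging to
$$(2\pi)^{-d}\iint\varphi\big(f(x)\chi(\omega)\big)^2d\omega\,dx=c_f+O(a).$$
Letting $a\to0$ proves the remaining assertions. □

The next proof uses the integral operator method familiar from Smale and Zhou (2007).

**LEMMA 7.** *Put $\bar R(\lambda)=c_mn\lambda^p+\sigma^2c_f\lambda^{-\alpha}$. Uniformly over the range of $\lambda$,*
$$\|(I-A_\lambda)\mathbf m\|^2=c_mn\lambda^p+o_P(\bar R(\lambda)).$$

PROOF. The operator $\mathcal T$ is positive and self-adjoint on $\mathcal H$. Hence $\|r_\lambda\|_{\mathcal H}\le\|m\|_{\mathcal H}$, and the functions $r_\lambda$ are uniformly bounded. Let
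$$\zeta=\mathcal Tr_\lambda-n^{-1}\sum_ir_\lambda(x_i)\Gamma(\cdot-x_i).$$
This is a centered iid average in $\mathcal H$, so $E\|\zeta\|_{\mathcal H}^2\le n^{-1}\Gamma(0)\int r_\lambda^2f$. Evaluating $m=r_\lambda+\lambda^{-1}\mathcal Tr_\lambda$ at the design points gives
$$(I-A_\lambda)\mathbf m=\mathbf r_\lambda+(\Gamma_n+\lambda I)^{-1}\boldsymbol\zeta.$$
By the reproducing property, $\boldsymbol\zeta=(n\Gamma_n)^{1/2}\mathbf a$ with $\|\mathbf a\|\le\|\zeta\|_{\mathcal H}$. The last term thus has squared norm at most $n\|\zeta\|_{\mathcal H}^2/(4\lambda)$, whose mean is $O(\lambda^{p-1})=O(1)$. Further, $\|\mathbf r_\lambda\|^2$ has mean $n\int r_\lambda^2f$ and variance $O(n\int r_\lambda^2f)$. Therefore
$$E\Big|\|(I-A_\lambda)\mathbf m\|^2-n\int r_\lambda^2f\Big|\le c\bar R(\lambda)^{1/2}.$$

Take a grid in $\log\lambda$ with mesh at most $1/\log n$ and $O(\log^2n)$ points, including the endpoints. Since $\bar R\ge n^\epsilon/c$, Markov's inequality and (4.1) prove the claim on the grid. It extends to the whole range, because $\|(I-A_\lambda)\mathbf m\|$ is nondecreasing in $\lambda$, while both terms of $\bar R$ change by a factor $1+o(1)$ between grid points. □

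PROOF OF THEOREM 4.1. Every subsequence has a further subsequence along which (A.10) and the conclusion of Lemma 7 hold almost surely. We argue along it, conditionally on the design. The limits will not depend on the design, so the unconditional statements follow by dominated convergence.

Let $\lambda_*\asymp n^{-1/(p+\alpha)}$ minimize $\bar R$, and put $t=\log(\lambda/\lambda_*)$. Write $R=R_1+R_2$, with $R_1=\|\mathbf b_t\|^2$ and $R_2=\sigma^2\operatorname{tr}A_t^2$. Lemmas 6 and 7 give $N\asymp n^{\alpha/(p+\alpha)}$ and, uniformly,
$$R_1=\frac{\alpha N}{p+\alpha}e^{pt}+o(R),\qquad R_2=\frac{pN}{p+\alpha}e^{-\alpha t}+o(R).\tag{A.14}$$
As $\alpha<1<p$, this proves (i) and the first part of (iii).

We have $A'=A^2-A$, so every derivative of $A$ is $A(I-A)$ times a polynomial in $A$. For each fixed $j$ it follows that
$$-cA\le A^{(j)}\le cA,\qquad\|A^{(j)}\|_F\le c\|A\|_F,\qquad\|\mathbf b^{(j)}\|\le c\|\mathbf b\|.$$
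Together with $\operatorname{tr}A=O(R)$, this gives (ii). It also bounds $R_1'''/N$ and $R_2'''/N$ on $[-1,1]$. By the Arzelà–Ascoli theorem, (A.14) may therefore be differentiated twice on that interval. So (iii) holds with $\gamma=p\alpha$.

Differentiating eigenvalue by eigenvalue gives the identities
$$R_1''+R_1'=6\|\mathbf b'\|^2,\qquad R_2''-R_2'=6\sigma^2\|A'\|_F^2.$$
Hence the limits in (iv) exist, and
$$\beta_1=\frac{2\sigma^2\gamma(p+1)}{3(p+\alpha)},\qquad\beta_2=\frac{4\sigma^2\gamma(1+\alpha)}{3(p+\alpha)}.$$
At $t=0$ we have $A\le\Gamma_n/\lambda_*$, so $\max_iA_{ii}\le\Gamma(0)/(n\lambda_*)\to0$. Since $\mathbf q=\sigma A\mathbf b$,
$$\max_iq_i^2\le\sigma^2\|\mathbf b\|^2\max_iA_{ii}=o(N),\qquad\sum_iQ_{ii}^2\le\sigma^4\operatorname{tr}A\,\max_iA_{ii}=o(N).$$
Thus (iv) holds, and $(\beta_1+\theta\beta_2)/(2\gamma)$ is the constant in (4.2).

Part (a) now follows from Lemma 3(a). Part (b) follows from Proposition 2.1 with $\eta=0$, together with Lemma 3(b) and the last assertion of Lemma 6.

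For (c), we may take $r<\lfloor2s+d/4\rfloor+1$. Since $p\le2$, we have $N\ge n^{d/(4s+d)}/c$, and so $\operatorname{rank}P=o(N)$. Taylor's formula and $r>2s+d/4$ give
$$\|(I-P)\mathbf m\|^2\le cn^{1-2r/(4s+d)}\log^{2r}n=o\big(n^{d/(8s+2d)}\big)=o(N^{1/2}).$$
Lemma 3(c) completes the proof. □
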